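\documentclass{article}
\usepackage{amsthm,amsmath,amssymb,booktabs}
\usepackage[margin=3cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\out}{\operatorname{out}}

\title{Incremental Potential-Based Flows beyond Parallel Edges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask for an order in which to build the edges of a capacitated network such that, for every budget, the edges built so far support a nearly maximum potential-based $s$-$t$-flow, where edges may be switched off. On parallel edges with unit capacities, a constant competitive ratio is known to be attainable for every potential-loss function~$\psi$. We show that on series-parallel networks, a constant ratio is attainable if and only if $\psi^{-1}$ is doubling at zero. For every other~$\psi$, the best possible ratio is $\Theta(\sqrt{F})$, where $F$ is the value of the entire network. For the power laws that describe electricity, water, and gas, we give a $40M$-competitive solution on every planar network with capacities in $[1,M]$. This bound does not depend on the exponent and is optimal up to the constant factor.
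\end{abstract}

\section{Introduction}

A gas, water, or power network is built over many years and has to be in service long before it is complete. Its planners choose which connection to build next, but physical laws decide how the flow spreads over the connections. Adding or omitting one line may overload another. This paper asks whether such a network can nevertheless be built in an order that is close to optimal at all times.

Formally, we are given a connected undirected multigraph $G=(V,E)$ with two terminals $s,t$. Every edge~$e$ has a \emph{weight} $w(e)\geq0$, a \emph{resistance} $\beta(e)>0$, and a \emph{capacity} $u(e)\in[1,M]$. The physical law is described by a \emph{potential-loss function} $\psi\colon\R\to\R$ that is continuous, strictly increasing, odd, and unbounded. We orient the edges arbitrarily and allow flows of either sign. An $s$-$t$-flow $x\in\R^T$ in a set $T\subseteq E$ is \emph{potential-based} if there are potentials $p\in\R^V$ with
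\begin{equation}\label{eq:ohm}
p_a-p_b=\beta(e)\,\psi(x_e)\quad\text{for all }e=(a,b)\in T.
\end{equation}
If $T$ connects $s$ and $t$, it has exactly one potential-based flow of each value~\cite{BD,GPSSS}. The flow is \emph{feasible} if $|x_e|\leq u(e)$ for all $e\in T$. Since edges may be switched off, the objective is
\[
f(S):=\max\{v \mid \text{some } T\subseteq S \text{ has a feasible potential-based flow of value } v\}.
\]
This function is monotone. It is at least~$1$ if $S$ contains an $s$-$t$-path, and $0$ otherwise. We write $F:=f(E)$ and $f^*(C):=\max\{f(S)\mid w(S)\leq C\}$. An \emph{incremental solution} is an ordering $\pi$ of~$E$, and $\pi(C)$ is its longest prefix of weight at most~$C$. The solution is \emph{$\rho$-competitive} if $f^*(C)\leq\rho f(\pi(C))$ for all $C\geq0$.

Disser, Klimm, Lutz, and Weckbecker~\cite{DKLW} introduced this problem for networks of parallel edges. There, $f$ is fractionally subadditive, which yields a ratio of $\max\{3.293\sqrt M,2M\}$ regardless of~$\psi$. They also gave a $2M$-competitive solution for classical flows in arbitrary graphs. Neither result applies once potential-based flows pass through edges in series. Subadditivity already fails on a path of two edges. Classical flows are no guide either: for $\psi(x)=x$, a network of $n$ parallel unit-capacity edges with resistances $2,4,\dots,2^n$ has a classical flow of value~$n$, while $F<2$.

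We therefore ask: \emph{for which physical laws do competitive solutions exist beyond parallel edges?} The answer depends on how $\psi$ behaves at very small flows. We call $\psi^{-1}$ \emph{doubling} if
\[
\limsup_{y\downarrow0}\frac{\psi^{-1}(2y)}{\psi^{-1}(y)}<\infty.
\]
In words, halving a small potential difference reduces the flow by a bounded factor. We measure this by
\begin{equation}\label{eq:kappa}
\kappa:=\sup_{0<x\leq M}\frac{x}{\psi^{-1}(\lambda\psi(x))},\qquad\text{where }\lambda:=\frac{\psi(1/4)}{\psi(M)}.
\end{equation}
Taking $x=M$ shows $\kappa\geq4M$. By Lemma~\ref{lem:doubling} below, $\kappa$ is finite exactly if $\psi^{-1}$ is doubling.

\begin{example}[Power laws]
The functions $\psi(x)=\operatorname{sign}(x)|x|^r$ with $r>0$ model direct current ($r=1$), water ($r=1.852$), and gas ($r=2$). They have $\kappa=4M$.
\end{example}

\begin{example}[Convex laws]
If $\psi$ is convex on $\R_{\geq0}$, then $\psi^{-1}(\lambda y)\geq\lambda\psi^{-1}(y)$ for $y\geq0$, so $\kappa\leq\psi(M)/\psi(1/4)$. This covers sums of a laminar and a turbulent term, such as $\psi(x)=x+x|x|$.
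\end{example}

\begin{example}[Opening pressure]
If $\psi(x)=1/\ln(1+1/x)$ for $x>0$, then an edge is almost closed until the potential difference is substantial. Here $\psi^{-1}(2y)/\psi^{-1}(y)=1+e^{1/(2y)}$, so $\psi^{-1}$ is not doubling.
\end{example}

\subsection{Our results}

Our main result classifies all potential-loss functions on networks that are series-parallel with terminals $s$ and~$t$.

\begin{theorem}\label{thm:main}
Fix $\psi$ and $M$.
\begin{enumerate}
\item[(i)] If $\psi^{-1}$ is doubling, every series-parallel network admits a $9\kappa$-competitive solution.
\item[(ii)] Otherwise, the best ratio attainable on all series-parallel networks of value at most~$F$ is $\Theta(\sqrt F)$. The lower bound holds even for unit capacities and unit weights.
\end{enumerate}
\end{theorem}

In particular, no law has a ratio strictly between constant and order~$\sqrt F$. Randomization does not move the dividing line: in case~(ii), the best randomized ratio is $\Theta(\log F)$. For power laws, we can handle a much larger class of networks.

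\begin{theorem}\label{thm:planar}
If $\psi$ is a power law, every planar network admits a $40M$-competitive solution. If $G$ becomes planar after deleting $k$ edges, it admits a $40(k+1)M$-competitive solution.
\end{theorem}

The terminals need not lie on a common face. The linear dependence on~$M$ is necessary already for two parallel edges~\cite{DKLW}. Table~\ref{tab:results} gives an overview.

\begin{table}[ht]
\centering
\begin{tabular}{llcc}
\toprule
\textbf{network} & \textbf{law} & \textbf{lower bound} & \textbf{upper bound}\\
\midrule
parallel edges & arbitrary & $\max\{2.618,M\}$ \cite{DKLW} & $\max\{3.293\sqrt M,2M\}$ \cite{DKLW}\\
series-parallel & $\psi^{-1}$ doubling & $\max\{2.618,M\}$ \cite{DKLW} & $9\kappa$\\
series-parallel & $\psi^{-1}$ not doubling & $\lfloor\sqrt{F/13}\rfloor$ & $\max\{M,\sqrt{2F}\}$\\
planar & power law & $\max\{2.618,M\}$ \cite{DKLW} & $40M$\\
\bottomrule
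\end{tabular}
\caption{Deterministic competitive ratios. Entries without a reference are proved here.}
\label{tab:results}
\end{table}

Our constant upper bounds come from showing that a feasible flow can be scaled down: a small fraction of the weight suffices for a proportional fraction of the value. For a classical flow, one would keep some of its paths. A potential-based flow redistributes when the other paths are removed, and we have to control this on every single edge. For the lower bound, we construct networks in which removing one unit-capacity edge makes the value drop from an arbitrarily large number to at most~$5/2$.

As in~\cite{DKLW}, we do not restrict the running time. We have not optimized the constants. We do not settle power laws on arbitrary graphs, nor general doubling laws on planar graphs.

Section~\ref{sec:ub} proves the upper bounds of Theorem~\ref{thm:main}, and Section~\ref{sec:lb} proves the lower bound. In Section~\ref{sec:planar}, we prove Theorem~\ref{thm:planar}.

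\subsection{Related Work}

Bernstein et al.~\cite{BDGH} introduced incremental maximization under a growing cardinality constraint and gave a $2.618$-competitive algorithm for accountable objectives. Disser et al.~\cite{DKSW} proved a lower bound of $2.246$ for this class. Disser and Weckbecker~\cite{DW} obtained the ratio $2+\sqrt2$ for subadditive objectives, and Bienkowski et al.~\cite{BBBCDL} obtained $1.373$ for submodular ones. Our objective belongs to none of these classes. Building optimum solutions of geometrically growing size is a standard technique, see~\cite{BDGH,DKLW,LNRW}, and the divisibility condition in Section~\ref{sec:ub} is a weighted relative of accountability. Kalinowski et al.~\cite{KMS} studied incremental classical flows with the aim of maximizing the total flow over time.

For $\psi(x)=x$, evaluating $f$ is the maximum switching flow problem. Lehmann et al.~\cite{LGV} showed that it is hard on planar networks, and Grastien et al.~\cite{GRWWW} gave algorithms for special graph classes. A different line of work designs networks in which the potential difference is bounded instead of the edge flows, see Chan et al.~\cite{CLSWZ} and B\"orner et al.~\cite{BKLPSS}. For two terminals, this amounts to bounding the effective resistance, which is a single energy that never increases when an edge is added. Such a bound does not prevent individual edges from being overloaded. To our knowledge, \cite{DKLW} is the only earlier work on competitive solutions for capacitated potential-based flows.

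We use two classical tools. The first is the description of a planar flow by numbers on the faces, which underlies the square tilings of Brooks et al.~\cite{BSST} and their cylindrical version by Benjamini and Schramm~\cite{BS}. The second is a comparison argument from the theory of monotone networks, see Minty~\cite{Minty}. We prove the versions we need.

\section{Upper bound}\label{sec:ub}

We first reduce competitiveness to a property of single sets. For $\alpha\geq1$, we call $f$ \emph{$\alpha$-divisible} if, for all $S\subseteq E$ and $v\geq1$ with $f(S)\geq2\alpha v$, there is $S'\subseteq S$ with
\[
f(S')\geq v\qquad\text{and}\qquad w(S')\leq\frac{\alpha v}{f(S)}\,w(S).
\]
For $0\leq i\leq\log_2F$, let $S_i$ be a set of minimum weight with $f(S_i)\geq2^i$. Algorithm $\textsc{Doubling}$ adds the elements of $S_0,S_1,\dots$ in this order, skipping those already added, and then adds all remaining edges.

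\begin{lemma}\label{lem:scaling}
If $f$ is $\alpha$-divisible, then $\textsc{Doubling}$ is $4\alpha$-competitive.
\end{lemma}

\begin{proof}
Let $C$ be such that $Q:=f^*(C)>0$. Then $w(S_0)\leq C$, so $f(\pi(C))\geq1$, which suffices if $Q<4\alpha$. Otherwise, let $i$ be maximal with $2\alpha2^i\leq Q$. Applying divisibility to an optimum solution for~$C$ gives $w(S_j)\leq\alpha2^jC/Q$ for all $j\leq i$. These weights sum to at most $\alpha2^{i+1}C/Q\leq C$. Hence, $f(\pi(C))\geq2^i>Q/(4\alpha)$.
\end{proof}

Next, we record the two consequences of the doubling condition that we need.

\begin{lemma}\label{lem:doubling}
If $\psi^{-1}$ is doubling, then $\kappa<\infty$. Otherwise, $\kappa=\infty$, and for all $\delta,\tau\in(0,1)$ there is $L\in\N$ with $\psi(\tau/L)>(1-\delta)\psi(1/L)$.
\end{lemma}

\begin{proof}
For $\theta\in(0,1)$, let $D(\theta):=\limsup_{y\downarrow0}\psi^{-1}(y)/\psi^{-1}(\theta y)$. The function $D$ is non-increasing and satisfies $D(\theta\theta')\leq D(\theta)D(\theta')$. Thus, it is finite everywhere if $\psi^{-1}$ is doubling, and nowhere otherwise. The quotient in~\eqref{eq:kappa} is continuous on $(0,M]$, so $\kappa<\infty$ if and only if $D(\lambda)<\infty$.

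If $D(1-\delta)=\infty$, there is $x\in(0,1]$ with $\psi^{-1}((1-\delta)\psi(x))<\tau x/2$. For $L:=\lceil1/x\rceil$, we have $x/2\leq1/L\leq x$, and hence $\psi(\tau/L)\geq\psi(\tau x/2)>(1-\delta)\psi(x)\geq(1-\delta)\psi(1/L)$.
\end{proof}

To find light subsets, we decompose a planar flow into streamlines. Let $x$ be a potential-based flow of value~$Q$ in a plane graph, with $|x_e|<Q$ for all~$e$. Let $T$ be its support, oriented such that $x_e>0$. Potentials strictly decrease along the edges of~$T$, so $T$ is acyclic and is a union of directed $s$-$t$-paths.

Modulo~$Q$, the flow is conserved at every vertex. By planar duality, there is a function $\phi$ from the faces of~$T$ to the circle $\R/Q\mathbb Z$ with
\[
\phi(\text{face to the right of }e)-\phi(\text{face to the left of }e)=x_e\quad\text{for all }e\in T.
\]
Let $I_e$ be the open arc of length~$x_e$ that starts at the value of the left face of~$e$. We call a point~$\theta$ of the circle \emph{generic} if it is not a value of~$\phi$, and we set $P_\theta:=\{e\in T\mid\theta\in I_e\}$.

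Going once clockwise around a vertex~$a$, we cross outgoing edges from left to right and incoming edges from right to left. This defines a closed walk on the circle, the \emph{walk of~$a$}. It traverses $I_e$ forwards for each outgoing edge and backwards for each incoming edge.

\begin{lemma}\label{lem:streamlines}
For every generic $\theta$, the set $P_\theta$ is a directed $s$-$t$-path.
\end{lemma}

\begin{proof}
The total displacement of the walk of~$a$ is the net outflow of~$x$ at~$a$. Its winding number is therefore $1$ for $a=s$, it is $-1$ for $a=t$, and it is $0$ otherwise. The winding number also equals the signed number of times that the walk passes~$\theta$, which is the out-degree minus the in-degree of~$a$ in~$P_\theta$. Thus, $P_\theta$ is an integral $s$-$t$-flow of value~$1$ in an acyclic graph, i.e., a path.
\end{proof}

For a closed arc $A=[\theta,\theta+\ell]$ with $0<\ell<Q$, we define the \emph{strip} $T_A:=\{e\in T\mid I_e\cap A\neq\emptyset\}$. It is the union of the paths~$P_\eta$ over all generic $\eta\in A$. Integrating these paths over~$A$ shows that
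\begin{equation}\label{eq:strip}
y_e:=|I_e\cap A|\leq x_e
\end{equation}
is an $s$-$t$-flow of value~$\ell$ in~$T_A$. If $\theta$ is chosen uniformly at random, then
\begin{equation}\label{eq:prob}
\Pr[e\in T_A]\leq(x_e+\ell)/Q\quad\text{for all }e\in T.
\end{equation}

The flow~$y$ is not potential-based in general. We now show how to repair this in series-parallel networks. Such a network is a single edge, or a series or parallel composition of two smaller ones. We call the networks that appear in this construction \emph{blocks} and orient all edges from source to sink. A \emph{subnetwork} of a block is a possibly empty union of paths between its terminals. In particular, the support of a potential-based flow is a subnetwork.

The following standard facts hold by induction, because potential differences add up in series and flow values add up in parallel. A non-empty subnetwork~$T$ is series-parallel. In its potential-based flow of value~$v\geq0$, the flow on each edge and the potential difference $\Delta_T(v)$ between the terminals are continuous, strictly increasing, and unbounded functions of~$v$ that vanish at~$0$. Let $\sigma(T)$ be the largest~$v$ for which every edge carries at most~$1$, and let $\sigma(\emptyset):=\infty$. No edge carries more than~$v$, so $\sigma(T)\geq1$.

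\begin{lemma}\label{lem:rounding}
Let $N$ be a series-parallel network with potentials~$p$ such that
\[
\xi_e:=\psi^{-1}\bigl((p_a-p_b)/\beta(e)\bigr)\in(0,1/4]\quad\text{for every edge }e=(a,b).
\]
Let $Y$ be the maximum value of a classical flow in~$N$ with capacities~$\xi$. Then $N$ has a non-empty subnetwork~$T$ with $\sigma(T)\geq Y/2$.
\end{lemma}

\begin{proof}
For a block~$B$, let $p(B)$ be the difference of~$p$ between its terminals, and let $Y(B)$ be its maximum flow value for the capacities~$\xi$. Define
\[
R(B):=\min\bigl\{Y(B),\ Y(B)/2+1/4\bigr\}.
\]
For a subnetwork~$T$ of~$B$, let $\nu(T):=\Delta_T^{-1}(p(B))$ be the value that $T$ carries at difference~$p(B)$, with $\nu(\emptyset):=0$. We say that $T$ \emph{serves}~$v$ if
\[
v-1/4\leq\nu(T)\leq v\leq\sigma(T).
\]
We prove by induction that every $v\in[0,R(B)+1/4]$ is served by a subnetwork of~$B$. The lemma follows by taking $B=N$ and $v=R(N)+1/4$.

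The empty subnetwork serves all $v\leq1/4$. So let $v>1/4$, and note that only non-empty subnetworks can serve~$v$. If $B$ is a single edge~$e$, then $\xi_e<v\leq\xi_e+1/4\leq1$, and $\{e\}$ serves~$v$. Otherwise, $B$ is composed of blocks $B_1,B_2$, and we write $R_i:=R(B_i)$.

For a series composition, we have $R(B)=\min\{R_1,R_2\}$. Let $T_i\subseteq B_i$ serve~$v$. Then $\Delta_{T_i}(v-1/4)\leq p(B_i)\leq\Delta_{T_i}(v)$ for $i=1,2$. Adding these inequalities and using $\sigma(T_1\cup T_2)=\min_i\sigma(T_i)$ shows that $T_1\cup T_2$ serves~$v$.

For a parallel composition, it suffices to find subnetworks $T_i\subseteq B_i$ with
\begin{equation}\label{eq:pair}
d:=v-\nu(T_1)-\nu(T_2)\in[0,1/4]\quad\text{and}\quad\sigma(T_i)\geq\nu(T_i)+d\ \text{ for }i=1,2.
\end{equation}
Indeed, the flow of value~$v$ in $T_1\cup T_2$ then has potential difference at least~$p(B)$. Each $T_i$ carries at least $\nu(T_i)$, and hence at most $\nu(T_i)+d$. So $T_1\cup T_2$ serves~$v$. We distinguish two cases.

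\paragraph{Case 1: one block, say $B_1$, has $Y(B_1)\leq1/2$.}
Since $R$ is a concave function of~$Y$ that vanishes at~$0$, we have $R(B)\leq R_1+R_2$. If $v\leq R_1+1/4$, a subnetwork of~$B_1$ serves~$v$. Otherwise, let $T_1\subseteq B_1$ serve $R_1+1/4$, so that $R_1\leq\nu(T_1)\leq R_1+1/4\leq3/4$. Then $v-\nu(T_1)\in[0,R_2+1/4]$ is served by some $T_2\subseteq B_2$. This gives $d\in[0,1/4]$ and $\sigma(T_2)\geq\nu(T_2)+d$. Since $\sigma(T_1)\geq1\geq\nu(T_1)+d$, we obtain~\eqref{eq:pair}.

\paragraph{Case 2: $Y(B_1),Y(B_2)>1/2$.}
Here $R(B)=R_1+R_2-1/4$, so $v\leq R_1+R_2$. The values served by a subnetwork~$T$ form a closed interval of length at most $1/4$ that starts at~$\nu(T)$, unless there are none. Take a minimal cover of $[0,R_1+1/4]$ by such intervals for~$B_1$ and sort it. We obtain numbers
\[
0=c_0\leq c_1\leq\dots\leq c_n=R_1+1/4
\]
with gaps at most $1/4$ and, for each $j<n$, a subnetwork $T_1^j$ with $\nu(T_1^j)=c_j$ and $\sigma(T_1^j)\geq c_{j+1}$. In the same way, we obtain $c'_0,\dots,c'_{n'}$ and subnetworks $T_2^k$ for~$B_2$.

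Let $j$ be minimal with $c_j>v-R_2-1/4$, and let $k$ be minimal with $c'_k>v-R_1-1/4$. We have $j<n$ because $c_{n-1}\geq R_1\geq v-R_2$, and likewise $k<n'$. By minimality, $c_j\leq\max\{0,v-R_2\}$ and $c'_k\leq\max\{0,v-R_1\}$. Together with $v\leq R_1+R_2$, this gives $c_j+c'_k\leq v$.

Now increase $j$ or $k$ by one as long as this is possible without violating $c_j+c'_k\leq v$. The index~$j$ never reaches~$n$ because $c_n+c'_k>v$, and likewise $k$ never reaches~$n'$. When we stop, $d=v-c_j-c'_k$ is smaller than both $c_{j+1}-c_j$ and $c'_{k+1}-c'_k$. Thus, $T_1^j$ and $T_2^k$ satisfy~\eqref{eq:pair}.
\end{proof}

We can now prove the first part of Theorem~\ref{thm:main}. The doubling condition lets us lower all potentials until every edge has spare capacity, while losing only a constant factor of the flow.

\begin{theorem}
If $\psi^{-1}$ is doubling, then $\textsc{Doubling}$ is $9\kappa$-competitive on series-parallel networks.
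\end{theorem}

\begin{proof}
By Lemma~\ref{lem:scaling}, it suffices to show that $f$ is $\alpha$-divisible for $\alpha:=9\kappa/4$. Let $v\geq1$ and $Q:=f(S)\geq2\alpha v$. Let $x$ be a feasible potential-based flow of value~$Q$ in a subset of~$S$, with potentials~$p$. Series-parallel networks are planar, and $Q>M$. By~\eqref{eq:prob} and $M\leq\kappa/4$, there is an arc~$A$ of length $\ell:=2\kappa v$ with
\[
w(T_A)\leq\frac{M+\ell}{Q}\,w(S)\leq\frac{\alpha v}{Q}\,w(S).
\]
The strip $T_A$ is a subnetwork. We apply Lemma~\ref{lem:rounding} to it with the potentials~$\lambda p$. By~\eqref{eq:kappa}, the numbers $\xi_e=\psi^{-1}(\lambda\psi(x_e))$ satisfy $x_e/\kappa\leq\xi_e\leq1/4$. Thus, the flow $y/\kappa$ from~\eqref{eq:strip} respects the capacities~$\xi$, and $Y\geq\ell/\kappa=2v$. As all capacities are at least~$1$, the lemma gives $f(T_A)\geq v$.
\end{proof}

Without any assumption on~$\psi$, we can still set aside the weight of one path.

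\begin{theorem}\label{thm:sqrt}
For every $\psi$, every series-parallel network admits a $\max\{M,\sqrt{2F}\}$-competitive solution.
\end{theorem}

\begin{proof}
Let $v:=\sqrt{F/2}$. We first add a lightest $s$-$t$-path~$P$, and then a lightest set~$S$ with $f(S)\geq v$. Let $Q:=f^*(C)>0$. Then $f(\pi(C))\geq1$, so we may assume $Q>\max\{M,2v\}$.

Let $T$ be the support of a feasible flow of value~$Q$, with $w(T)\leq C$. Write $T$ as a series composition of blocks that are single edges or parallel compositions. None of them is a single edge, since $Q>M$. In each block, keep a side that carries at least $Q/2$. Edge flows are monotone in the flow value, so the kept sides together have a feasible flow of value $Q/2\geq v$. The other sides together contain an $s$-$t$-path. Hence, $w(P)+w(S)\leq C$, and $f(\pi(C))\geq v=F/\sqrt{2F}$.
\end{proof}

\section{Lower bound}\label{sec:lb}

In this section, we fix a function~$\psi$ whose inverse is not doubling, and we scale it such that $\psi(1)=1$. All capacities are~$1$, all networks are series-parallel, and all flows are potential-based.

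We combine two gadgets. The first reaches a certain potential difference when it carries its full load, but not when it carries a small load above~$1$. The second is almost closed until this potential difference is reached.

\begin{lemma}\label{lem:gate}
For every integer $n\geq3$, there are a network~$A_n$ and numbers $0<D'<D$ such that
\begin{enumerate}
\item[(i)] $A_n$ has a feasible flow of value~$n$ with potential difference~$D$,
\item[(ii)] every feasible flow of value in $(1,5/2]$ in a subnetwork of~$A_n$ has potential difference at most~$D'$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose distinct positive numbers $d_0,\dots,d_n$ with sum~$1$, and let $\varepsilon>0$. The block~$B$ consists of $n$ parallel edges of resistance~$1$. The block~$B'$ consists of $n+1$ parallel edges with resistances $\varepsilon/\psi(1-d_i)$. Let $A_n$ be their series composition. At difference~$\varepsilon$, the edges of~$B'$ carry $1-d_0,\dots,1-d_n$, which sum to~$n$. Thus, (i) holds with $D:=1+\varepsilon$.

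The block~$B'$ has finitely many subnetworks, and $\varepsilon$ only scales their potential differences. Hence, there are constants $\gamma\in(0,1/3]$, $\mu\in(0,1)$, and $\Lambda$, all independent of~$\varepsilon$, with the following properties.
\begin{itemize}
\item A feasible flow on at most two edges of~$B'$ has value at most $2-\gamma$. This is because two parallel edges with distinct resistances cannot both carry~$1$.
\item A flow of value at most~$2$ on at least three edges of~$B'$ has difference at most $\mu\varepsilon$. This is because, at difference~$\varepsilon$, any three of the $n+1\geq4$ edges carry more than~$2$ in total.
\item Every feasible flow in a subnetwork of~$B'$ has difference at most $\Lambda\varepsilon$.
\end{itemize}
We choose $\varepsilon$ such that $\psi(1-\gamma/2)+\Lambda\varepsilon\leq1$ and set $D':=1+\mu\varepsilon$.

Consider a feasible flow of value $v\in(1,5/2]$ in a subnetwork. If $v\in(2-\gamma,2]$, it uses at least three edges of~$B'$, so its difference is at most $1+\mu\varepsilon$. If $v\leq2-\gamma$, it splits evenly over at least two edges of~$B$. If $v>2$, it splits evenly over at least three. In the last two cases, each edge of~$B$ carries at most $1-\gamma/2$, so the difference is at most $\psi(1-\gamma/2)+\Lambda\varepsilon\leq1$.
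\end{proof}

\begin{lemma}\label{lem:threshold}
For all $0<D'<D$ and $\tau\in(0,1)$, there is a network~$Z$ such that
\begin{enumerate}
\item[(i)] $f(Z)=1$, and $Z$ has a feasible flow of value~$1$ with potential difference~$D$,
\item[(ii)] every flow in a subnetwork of~$Z$ with potential difference at most~$D'$ has value at most~$\tau$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $\delta\in(0,1)$ with $(1-\delta)^2D\geq D'$, and let $L$ be as in Lemma~\ref{lem:doubling}. Let $Z$ be the series composition of one edge of resistance $\delta D$ and $L$ parallel edges of resistance $(1-\delta)D/\psi(1/L)$. Then (i) holds. A flow of value more than~$\tau$ sends more than $\tau/L$ over one of the parallel edges. Its potential difference thus exceeds $(1-\delta)D\,\psi(\tau/L)/\psi(1/L)>(1-\delta)^2D\geq D'$.
\end{proof}

Nesting these gadgets makes almost all of the flow depend on a single edge.

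\begin{proposition}\label{prop:ladder}
For every integer $N\geq3$, there is a network~$H_N$ with an edge~$e^*$ such that $f(H_N)=N$ and $f(H_N\setminus\{e^*\})\leq5/2$.
\end{proposition}

\begin{proof}
Let $\tau:=1/(2N)$. For $n=3,\dots,N$, we construct a network~$G_n$ that has a feasible flow of value~$n$ with all edges switched on and that satisfies
\begin{equation}\label{eq:ladder}
f(G_n)=n\qquad\text{and}\qquad f(G_n\setminus\{e^*\})\leq2+(n-3)\tau.
\end{equation}
Then $H_N:=G_N$ is as claimed. Let $G_3$ consist of three parallel edges of equal resistance, one of which is~$e^*$.

Given $G_n$ with $n<N$, let $\Gamma$ be the sum of its resistances. Every feasible flow in a subnetwork of~$G_n$ has difference at most~$\Gamma$. Take $A_n$, $D$, and $D'$ from Lemma~\ref{lem:gate}, and scale the resistances of~$A_n$ such that $D'+\Gamma<D$. Let $X$ be the series composition of $G_n$ and~$A_n$. It has a feasible flow of value~$n$ with some difference $D^+\geq D$. Take $Z$ from Lemma~\ref{lem:threshold} for the numbers $D'+\Gamma<D^+$ and~$\tau$. Let $G_{n+1}$ be the parallel composition of $X$ and~$Z$.

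At difference~$D^+$, the network $G_{n+1}$ carries a feasible flow of value $n+1$. This is optimal, since $f(X)\leq n$ and $f(Z)=1$. Now consider a feasible flow in a subnetwork without~$e^*$. Let it send $v$ through~$X$ and $v'\leq1$ through~$Z$. By~\eqref{eq:ladder}, we have $v\leq2+(n-3)\tau\leq5/2$. If $v\leq1$, then $v+v'\leq2$. Otherwise, the potential difference is at most $D'+\Gamma$ by Lemma~\ref{lem:gate}(ii). Then $v'\leq\tau$ by Lemma~\ref{lem:threshold}(ii), and $v+v'\leq2+(n-2)\tau$.
\end{proof}

For integers $n_1,\dots,n_k\geq3$, we define an instance $I(n_1,\dots,n_k)$ with unit weights. Take the parallel composition of $H_{n_1},\dots,H_{n_k}$, and let $m$ be its number of edges. Replace the edge~$e^*$ of the $j$-th part by a path~$P_j$ of $2(k+j)m$ edges with the same total resistance. The part behaves as before when $P_j$ is complete, and as if $e^*$ were missing otherwise. For the budgets $C_j:=2(k+j)m+m$, the following hold.
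\begin{enumerate}
\item[(a)] We have $f^*(C_j)\geq n_j$, since the entire $j$-th part fits into~$C_j$.
\item[(b)] No path $P_i$ with $i>j$ fits into~$C_j$, and no two of the paths fit into~$C_k$ together.
\item[(c)] The value of a set is at most the sum of its values in the $k$ parts. In particular, $F\leq\sum_jn_j$.
\end{enumerate}

\begin{theorem}\label{thm:lb}
For every integer $q\geq1$, there is a series-parallel network with unit capacities, unit weights, and $F\leq13q^2$ that has no $\rho$-competitive solution with $\rho<q$.
\end{theorem}

\begin{proof}
Consider $I(5q,8q^2)$ and any solution~$\pi$. If $P_1\not\subseteq\pi(C_1)$, then $f(\pi(C_1))\leq5$ by (b), (c), and Proposition~\ref{prop:ladder}, while $f^*(C_1)\geq5q$. Otherwise, $P_2\not\subseteq\pi(C_2)$ by~(b). Then $f(\pi(C_2))\leq5q+5/2\leq8q$, while $f^*(C_2)\geq8q^2$.
\end{proof}

Theorems~\ref{thm:sqrt} and~\ref{thm:lb} prove the second part of Theorem~\ref{thm:main}. The same instances settle the case of a random ordering, where we require $f^*(C)\leq\rho\,\mathbb E[f(\pi(C))]$ for all~$C$.

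\begin{corollary}
If $\psi^{-1}$ is not doubling, the best randomized ratio on series-parallel networks of value at most~$F$ is $\Theta(\log F)$.
\end{corollary}

\begin{proof}
For the upper bound, start with the set~$S_i$ for a uniformly random $i\in\{0,\dots,\lfloor\log_2F\rfloor\}$. If $2^j\leq f^*(C)<2^{j+1}$, then $w(S_j)\leq C$, so the expected value is at least $2^j/(1+\log_2F)$.

For the lower bound, let $n_j:=3k2^j$ for $j\leq k$, so that $F\leq6k2^k$. Let $q_i$ be the probability that $P_i\subseteq\pi(C_k)$. By (b) and~(c), we have $\sum_iq_i\leq1$ and $\mathbb E[f(\pi(C_j))]\leq5k/2+\sum_{i\leq j}q_in_i$. Therefore,
\[
\sum_{j=1}^k\frac{\mathbb E[f(\pi(C_j))]}{n_j}\leq\frac56+\sum_{i=1}^kq_i\sum_{j\geq i}2^{i-j}<3.
\]
By~(a), the ratio is at least $k/3$ for one of the budgets.
\end{proof}

\section{Application to planar networks}\label{sec:planar}

We now return to the strips of Section~\ref{sec:ub} and prove Theorem~\ref{thm:planar}. Let $\psi$ be a power law. Then every positive multiple of a potential-based flow is again potential-based, so an overload by a constant factor can be removed by scaling. We show that a suitably chosen strip is overloaded by a factor of at most~$3$.

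For a vector~$z$ on the edges of a graph and a vertex set~$W$, let $\out_z(W)$ be the sum of~$z$ over the edges leaving~$W$ minus its sum over the edges entering~$W$. In the following comparison lemma, the two vectors need not be flows.

\begin{lemma}\label{lem:compare}
Let $T$ be a connected graph, and let $x,z\in\R^T$ each satisfy~\eqref{eq:ohm} for some potentials. For every edge~$g$ with $z_g\neq x_g$, there is a vertex set~$W$ such that the edges between $W$ and its complement form a minimal cut and $|z_g-x_g|\leq\out_{z-x}(W)$.
\end{lemma}

\begin{proof}
Let $h$ be the potentials of~$z$ minus those of~$x$. For every edge $e=(a,b)$, the numbers $h_a-h_b$ and $z_e-x_e$ have the same sign. Choose a threshold strictly between the values of~$h$ at the two ends of~$g$, and let $U$ be the set of vertices above it. Let $U_1$ be the component of $T[U]$ that contains one end of~$g$. Let $X$ be the component of $T-U_1$ that contains the other end, and let $W$ be the complement of~$X$.

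Both $W$ and $X$ induce connected graphs, so they define a minimal cut, which contains~$g$. Every edge~$e$ of this cut joins $U_1$ to a vertex outside of~$U$. It therefore contributes $|z_e-x_e|$ to $\out_{z-x}(W)$.
\end{proof}

A minimal cut of a plane graph meets each face in at most two edges. We will use this after showing that each side of a strip runs along a single face. That can fail at a vertex whose walk covers almost the whole circle, so we choose a new strip after each such vertex.

\begin{lemma}\label{lem:planar}
Let $x$ be a potential-based flow of value~$Q$ with planar support~$T$ and $|x_e|\leq1$ for all~$e$. For every $v\geq1$ with $Q\geq20v$, there is $T'\subseteq T$ with $w(T')\leq10v\,w(T)/Q$ that has a potential-based flow of value~$v$ with absolute value at most~$1$ on every edge.
\end{lemma}

\begin{proof}
We use the orientation, the arcs~$I_e$, and the paths~$P_\theta$ from Section~\ref{sec:ub}. Let $p$ be the potentials of~$x$, and set $\ell:=3v$. For a vertex~$a$, let $J_a$ be the image of its walk. This is a closed arc or the whole circle, and a generic~$\theta$ lies in~$J_a$ if and only if $P_\theta$ visits~$a$.

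We call $a$ \emph{heavy} if $|J_a|\geq Q-\ell$. The terminals are heavy. Since $Q-\ell>Q/2$, any two heavy vertices lie on a common path~$P_\theta$ and thus have different potentials. We sort the heavy vertices by decreasing potential, from~$s$ to~$t$. For consecutive heavy vertices $a,a'$, let $E'$ be the set of edges of~$T$ with both endpoint potentials in $[p_{a'},p_a]$. These sets are disjoint for different pairs. We fix one pair and proceed in three steps.

\paragraph{Step 1: choosing a strip.}
Let $A=[\theta,\theta+\ell]$ for a uniformly random~$\theta$. The complements of $J_a$ and~$J_{a'}$ are arcs of length at most~$\ell$, so $A\subseteq J_a\cap J_{a'}$ holds with probability at least $1-4\ell/Q$. Conditioning on this event and using~\eqref{eq:prob}, we find an arc $A\subseteq J_a\cap J_{a'}$ with generic endpoints such that $K:=T_A\cap E'$ satisfies
\begin{equation}\label{eq:weight}
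w(K)\leq\frac{\ell+1}{Q-4\ell}\,w(E')\leq\frac{4v}{2Q/5}\,w(E')=\frac{10v}{Q}\,w(E').
\end{equation}
For generic $\eta\in A$, the path $P_\eta$ visits $a$ and~$a'$, and its edges in~$E'$ are exactly those between these two vertices. Hence, $K$ is the union of these subpaths, and $y_e=|I_e\cap A|$ is an $a$-$a'$-flow of value~$\ell$ in~$K$. Let $P$ and $P'$ be the subpaths for $\eta=\theta$ and $\eta=\theta+\ell$. We have $0\leq x_e-y_e\leq1$ on~$K$. Moreover, $x_e=y_e$ for all edges of~$K$ outside of $P\cup P'$, since their arcs meet~$A$ but contain neither of its endpoints.

\paragraph{Step 2: each of $P$ and $P'$ runs along one face of~$K$.}
Let $e,e'$ be consecutive edges of~$P$ with common vertex~$c$. This vertex is not heavy, so we can identify $J_c$ with a real interval that contains~$\theta$ and has length less than $Q-\ell$. The walk of~$c$ passes~$\theta$ exactly twice, backwards at~$e$ and forwards at~$e'$. From $e$ to~$e'$, it therefore stays in $(\theta+\ell-Q,\theta)$, which is disjoint from~$A$ modulo~$Q$. Thus, no edge that we cross when going clockwise around~$c$ from $e$ to~$e'$ belongs to~$K$. It follows that $e$ and~$e'$ have the same face of~$K$ to their left.

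Symmetrically, at an inner vertex of~$P'$, the walk stays in $(\theta+\ell,\theta+Q)$ from the outgoing to the incoming edge of~$P'$. So all edges of~$P'$ have the same face of~$K$ to their right.

\paragraph{Step 3: bounding the flow.}
Let $z$ be the potential-based $a$-$a'$-flow of value~$\ell$ in~$K$. For an edge~$g$ with $z_g\neq x_g$, apply Lemma~\ref{lem:compare} to $z$ and the restriction of~$x$ to~$K$. Since $z-y$ is a circulation and $y\leq x$, we obtain
\[
|z_g-x_g|\leq\out_{z-x}(W)=\out_{y-x}(W)\leq\sum_{e\in K\text{ entering }W}(x_e-y_e).
\]
The minimal cut defined by~$W$ is a cycle in the dual of~$K$, so it contains at most two edges incident with any given face. By Step~2, the path~$P$ crosses the cut at most twice, and hence enters~$W$ at most once. The same holds for~$P'$. The sum thus has at most two non-zero terms, each at most~$1$. We conclude that $|z_e|\leq3$ for all $e\in K$.

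\medskip
Finally, let $T'$ be the union of the sets~$K$ over all consecutive pairs of heavy vertices. The inner vertices of each~$K$ have potentials strictly between those of its two terminals, so $T'$ is the series composition of these sets. The flows~$z$ therefore combine into a potential-based $s$-$t$-flow of value $3v$ in~$T'$. Dividing it by~$3$ gives the desired flow, and summing~\eqref{eq:weight} gives the bound on the weight.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:planar}]
Let $E_0$ be a set of $k\geq0$ edges whose deletion makes $G$ planar. By Lemma~\ref{lem:scaling}, it suffices to show that $f$ is $\alpha$-divisible for $\alpha:=10(k+1)M$. Let $v\geq1$ and $Q:=f(S)\geq2\alpha v$, and let $x$ be a feasible potential-based flow of value~$Q$ in some $T\subseteq S$.

Since $Q>kM$, the set $T\setminus E_0$ still connects $s$ and~$t$. Let $z$ be its potential-based flow of value~$Q$. For an edge $g\in T\setminus E_0$ with $z_g\neq x_g$, apply Lemma~\ref{lem:compare} in the component of $T\setminus E_0$ that contains~$g$. The flows $z$ and $x$ have the same net outflow from the resulting set~$W$. Hence, the net outflow of $z-x$ over $T\setminus E_0$ equals the net outflow of~$x$ over the edges of~$E_0$, which is at most~$kM$. This shows $|z_e|\leq(k+1)M$ for all $e\in T\setminus E_0$.

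Thus, $z/((k+1)M)$ is a potential-based flow with planar support that is at most~$1$ in absolute value on every edge. Its value is $Q':=Q/((k+1)M)\geq20v$. Lemma~\ref{lem:planar} yields a set $T'\subseteq S$ with $f(T')\geq v$ and $w(T')\leq10v\,w(S)/Q'=\alpha v\,w(S)/Q$, as required.
\end{proof}

\end{document}
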